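\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathbf I}
\newcommand{\rr}{\mathfrak r}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\title{Limits of Asset Elimination in Sparse Robust\\ Mean-Variance Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Branch-and-bound for $\ell_0$-penalized robust mean-variance portfolios can be accelerated by discarding assets in advance, at some loss of accuracy. We study how many assets a polynomial-time elimination rule must keep. Suppose that optimal portfolios hold at most $k$ assets and that the correlation matrix has condition number at most $\kappa$. Fix a rational $\kappa>1$ and an integer $R\ge2$, and let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A simple rule keeps $O(k^R)$ assets, however large the market, and loses at most a fraction $8\theta^{2R}$ of the maximal Sharpe ratio. Our main result is that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time rule keeping $o(k^{R/2+1})$ assets can guarantee a loss of at most $c_\kappa\theta^{2R}$, where $c_\kappa>0$ depends only on $\kappa$. This holds for both risk minimization and return maximization. As the tolerated loss $\varepsilon$ tends to zero, the two bounds determine the best exponent of $k$ within a factor of two. For large $\kappa$, this exponent is of order $\sqrt\kappa\log(1/\varepsilon)$.

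\medskip
\noindent\textbf{Keywords:} Mean-variance portfolio, robust optimization, sparsity, screening, condition number, lower bounds

\medskip
\noindent\textbf{Mathematics Subject Classification (MSC 2020):} 90C11, 91G10, 90C17, 90C60, 68Q17
\end{abstract}

\section{Introduction}

Two modifications of the Markowitz model \cite{Mar} are common in practice. The estimated mean is replaced by an ellipsoid of plausible means \cite{GI,Pin}, and a fixed charge is paid for every asset held \cite{SAP}. Akkaya, Yayla, \c Sen and P{\i}nar \cite{AYSP} combine the two. They bound the nonzero entries of global minimizers and solve the resulting problems by branch-and-bound.

On large markets their method relies on a warm start, which deletes the assets whose weights in the full-support solution fall furthest below those bounds. The deletion can be costly. On S\&P~500 data they report objective errors of about $6\%$ to $24\%$ at drop rates of $70\%$ to $90\%$. This raises the question of how far a better rule could go. If the optimal portfolio holds $k$ assets and a loss $\varepsilon$ is acceptable, how many candidates have to survive?

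Safe screening rules fix variables by comparing a relaxation with an incumbent. They are available for sparse regression \cite{AG}, sparse quadratic programs \cite{HNTW} and cardinality-constrained portfolios \cite{WITG}. Their effect depends on the relaxation gap of the instance, and these works do not address what an arbitrary efficient rule can achieve.

The closest lower bound that we know comes from sparse least squares. If the condition number is $\kappa$, then $O(\kappa k)$ variables that fit almost as well as the best $k$ can be found efficiently \cite{AS}. Lin, Mirrokni and Woodruff \cite{LMW} rule out $O(\kappa^{1-\delta}k)$ variables under a version of the Small-Set Expansion Hypothesis. Since one can refit on any candidate set, their result also limits elimination, but the limit is linear in $k$. Elimination asks for more than a good fit, because the surviving set must contain a portfolio that is both good and sparse.

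In this paper we show that this requirement changes the exponent of $k$. The exponent is governed by the Chebyshev rate $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, familiar from the conjugate gradient method. Our contributions are as follows, with $\kappa$ and $R$ fixed.
\begin{itemize}
\item We give a rule that keeps $O(k^R)$ assets and loses at most a fraction $8\theta^{2R}$ of the maximal Sharpe ratio (Theorem~\ref{thm:upper}).
\item We prove that, unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time rule achieves loss $c_\kappa\theta^{2R}$ with $o(k^{R/2+1})$ assets (Theorem~\ref{thm:lower}). The bound holds for every rational $\kappa>1$, for both formulations of \cite{AYSP} under their standing assumptions, and also for relative objective error.
\item If $\mathrm P\ne\mathrm{NP}$, the best exponent for loss $\varepsilon$ therefore lies between $\frac14$ and $\frac12$ of $\log(1/\varepsilon)/\log(1/\theta)$, up to additive terms depending only on $\kappa$ (Corollary~\ref{cor:exp}).
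\end{itemize}

Several ingredients are classical. The upper bound combines the polynomial method of Demko, Moss and Smith \cite{DMS} with thresholding of correlations, as in graphlet screening \cite{JZZ}. Decay estimates of this kind are applied to quadratic problems with indicators on structured graphs in \cite{BFGK}. Approximate preprocessing in general is the subject of lossy kernelization \cite{LPRS}. Our lower bound places many hard instances in one market, as in kernelization lower bounds \cite{BDFH}, and ends with a self-reduction in the style of Selman \cite{Sel}. The rate $\theta$ comes from the tridiagonal quadratic used against first-order methods \cite{Nes}. The new ingredient is a market that behaves like this single tridiagonal chain for sparse portfolios, although it branches about $\sqrt k$ ways at each inner layer.

Section~\ref{sec:def} states the problems. Section~\ref{sec:upper} analyzes the elimination rule. Section~\ref{sec:market} constructs the hard markets, and Section~\ref{sec:lower} derives the lower bound. Section~\ref{sec:conc} concludes.

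\section{Problem Definition and Notation}\label{sec:def}

There are $N$ risky assets with positive definite covariance matrix $D$ and estimated excess returns $\rr$. The uncertainty radius is $\gamma>0$ and the sparsity penalty is $\beta>0$. We write $\|x\|_D=\sqrt{x^\top Dx}$ and $t_+=\max\{t,0\}$. A subscript $\omega$ denotes a subvector or a principal submatrix. The problems of \cite{AYSP} are
\begin{align}
&\min_x\ x^\top Dx+\beta\|x\|_0&&\text{s.t.}\quad \rr^\top x-\gamma\|x\|_D\ge\bar\rr,\tag{$\mathcal P^1$}\label{P1}\\
&\min_x\ \gamma\|x\|_D-\rr^\top x+\beta\|x\|_0&&\text{s.t.}\quad \|x\|_D\le T.\tag{$\mathcal P^2$}\label{P2}
\end{align}
The maximal Sharpe ratio on a set $\omega$ of assets is $H_\omega=(\rr_\omega^\top D_\omega^{-1}\rr_\omega)^{1/2}$. We put $H_\emptyset=0$ and write $H$ for the value on all assets. With $\cE(x)=2\rr^\top x-x^\top Dx$, completing the square gives
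\begin{equation}\label{eq:var}
H_\omega^2=\max\{\cE(x):x\text{ is supported in }\omega\}.
\end{equation}
We keep the three standing assumptions of \cite{AYSP}.

\begin{assumption}\label{ass}
We have $\min_iH_{\{i\}}>\gamma$. In \eqref{P1}, $\bar\rr>0$. In \eqref{P2}, $T(\max_iH_{\{i\}}-\gamma)>\beta$.
\end{assumption}

Without the penalty, the optimal value on a support $\omega$ is $\Phi(H_\omega-\gamma)$ \cite[Propositions 1 and 2]{Pin}, where
\[
\Phi(t)=\bar\rr^2/t_+^2\quad\text{for \eqref{P1}},\qquad \Phi(t)=-Tt_+\quad\text{for \eqref{P2}},
\]
and $1/0=\infty$. Hence the optimal value of either problem is
\[
\OPT=\min_\omega\{\Phi(H_\omega-\gamma)+\beta|\omega|\}.
\]
Keeping only a candidate set $P$ restricts this minimum to $\omega\subseteq P$. We call $P$ \emph{$\varepsilon$-accurate} if some $\omega\subseteq P$ satisfies
\[
\Phi(H_\omega+\varepsilon H-\gamma)+\beta|\omega|\le\OPT.
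\]
In words, the elimination costs no more than a loss of $\varepsilon H$ in Sharpe ratio. For \eqref{P2}, the optimal value then increases by at most $\varepsilon TH$.

Fix a rational $\kappa>1$ and put
\[
\rho=\frac{\kappa-1}{\kappa+1},\qquad\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{so that}\quad\rho(\theta+\theta^{-1})=2.
\]
An \emph{elimination rule} is a deterministic polynomial-time algorithm that returns a candidate set. Its input is an instance with rational data and an integer $k$. The instance is promised to satisfy Assumption~\ref{ass}, to have a correlation matrix of condition number at most $\kappa$, and to have no global minimizer with more than $k$ assets. The polynomial may depend on $\kappa$ and $\varepsilon$.

\section{Analysis of an Elimination Rule}\label{sec:upper}

The rule starts from the assets with a noticeable Sharpe ratio. It then repeatedly adds the assets that are noticeably correlated with the current set.

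\begin{theorem}\label{thm:upper}
Let $R\ge1$ be an integer and let $\varepsilon$ be rational with $8\theta^{2R}\le\varepsilon\le1$. There is an elimination rule whose output satisfies
\[
|P|\le\Big(\frac{64\kappa^3k}{\rho^2\varepsilon^2}\Big)^R\qquad\text{and}\qquad H_{\omega\cap P}\ge H_\omega-\varepsilon H\quad\text{whenever }|\omega|\le k.
\]
In particular, $P$ is $\varepsilon$-accurate for \eqref{P1} and for \eqref{P2}.
\end{theorem}

\begin{proof}
Rescaling assets does not change any $H_\omega$, so assume that $D$ has unit diagonal. Its spectrum then lies in $[1/\kappa,\kappa]$. Put $\delta=\rho\varepsilon/(8\kappa)$ and
\[
P_1=\Big\{i:\rr_i^2\ge\frac{\delta^2H^2}k\Big\},\qquad P_{t+1}=\Big\{i:\sum_{j\in P_t}D_{ij}^2\ge\frac{\delta^2}k\Big\},\qquad P=P_R.
\]
These tests involve only squares, so they are rational in the original data. The sets increase because $D_{ii}=1$. Since $\|\rr\|_2^2\le\kappa H^2$ and $\sum_iD_{ij}^2\le\kappa D_{jj}=\kappa$, we get $|P_t|\le(\kappa k/\delta^2)^t$.

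Let $1\le|\omega|\le k$ and $\omega'=\omega\cap P$. Obtain $\hat r$ from $\rr_\omega$ by zeroing the entries outside $P_1$, so that $\|\hat r-\rr_\omega\|_2\le\delta H$. Obtain $\hat D$ from $D_\omega$ by zeroing the entries $(i,j)$ and $(j,i)$ whenever $j\in P_t$ and $i\notin P_{t+1}$ for some $t<R$. For fixed $i$, these indices $j$ all lie in the largest such $P_t$, so the squares of the entries sum to less than $\delta^2/k$. Hence $\|\hat D-D_\omega\|_2\le2\delta$.

Put $\tilde D=\hat D+(2\delta/\rho)\Id$. The spectrum of $\tilde D-D_\omega$ lies between $2\delta(\rho^{-1}-1)$ and $2\delta(\rho^{-1}+1)$, and these numbers have ratio $\kappa$. Therefore $\tilde D$ has condition number at most $\kappa$, and
\[
D_\omega\preceq\tilde D\preceq(1+4\kappa\delta/\rho)D_\omega.
\]
Let $\tilde H=\|\hat r\|_{\tilde D^{-1}}$. By the Chebyshev bound for conjugate gradients \cite[Section 6.11]{Saad}, the span of $\hat r,\tilde D\hat r,\dots,\tilde D^{R-1}\hat r$ contains a vector $x$ with $\|x-\tilde D^{-1}\hat r\|_{\tilde D}\le2\theta^R\tilde H$. This vector is supported in $\omega'$, and
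\[
2\hat r^\top x-x^\top D_\omega x\ge2\hat r^\top x-x^\top\tilde Dx\ge(1-4\theta^{2R})\tilde H^2.
\]
Replacing $\hat r$ by $\rr_\omega$ changes a Sharpe ratio by at most $\sqrt\kappa\,\delta H$. Thus
\[
H_{\omega'}\ge(1-4\theta^{2R})\tilde H-\sqrt\kappa\,\delta H,\qquad\tilde H\ge(1-2\kappa\delta/\rho)(H_\omega-\sqrt\kappa\,\delta H).
\]
Together these give $H_\omega-H_{\omega'}\le(4\theta^{2R}+4\kappa\delta/\rho)H\le\varepsilon H$. The last claim follows by taking $\omega$ to be the support of a global minimizer.
\end{proof}

\section{Construction of Hard Markets}\label{sec:market}

The market has layers $0,\dots,R+1$, and only layer $0$ earns an excess return. Each later layer hedges the preceding one. The last layer contains about $k^{R/2}$ graphs, and a good portfolio must hold a large independent set in one of them. The assets chosen in layer $0$ encode the address of a graph, and the middle layers decode it.

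The difficulty is that an investor who buys some extra assets in a middle layer may no longer need the later layers. We prevent this with an uncertainty principle: the relevant sparse vectors in a middle layer can direct only half of their squared norm to each neighbouring layer.

Throughout, $R\ge2$ is fixed, and $c_1,c_2,c_3$ are positive constants that depend only on $\kappa$.

\subsection{Auxiliary Results}

Let $m\ge1$ and $q=4^m$. For $i=(i',i'')\in\FF^m\times\FF^m$, put $Q(i)=i'\cdot i''$. Let $I=\{i:Q(i)=0\}$ and $O=\{i:Q(i)=1\}$. The first lemma records that $Q$ is a bent function \cite{Rot} and has a Clifford representation \cite{Che}.

\begin{lemma}\label{lem:cliff}
\textup{(i)} For every $\eta\in\FF^{2m}$, $\sum_i(-1)^{Q(i)+i\cdot\eta}=\pm\sqrt q$. In particular, $|I|$ and $|O|$ equal $(q\pm\sqrt q)/2$.

\textup{(ii)} If $2^m$ divides $d$, there are matrices $M_i\in\FF^{2d\times2d}$, linear in $i$, that are invertible for $i\in O$ and have rank at most $d$ for $i\in I$.
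\end{lemma}

\begin{proof}
In (i), the sum over $i''$ vanishes for all but one value of $i'$. For (ii), let $M_i=\sum_ji'_jX_j+\sum_ji''_j\partial_j$ act on $\FF[X_1,\dots,X_m]/(X_1^2,\dots,X_m^2)$. The operators $X_j$ and $\partial_j$ square to zero. They commute, except that $\partial_jX_j+X_j\partial_j=\Id$. Hence $M_i^2=Q(i)\Id$. A direct sum of copies has dimension $2d$, and a matrix with square zero has rank at most half its order.
\end{proof}

\begin{lemma}\label{lem:pcp}
There are a constant $\delta_0\in(0,1/2]$ and a polynomial $p_0$ with the following property. From a CNF formula $\varphi$ and an integer $\nu\ge p_0(|\varphi|)$, one can compute in time polynomial in $\nu$ a graph with $3\nu$ vertices and maximum degree at most $6$. Its independence number is $\nu$ if $\varphi$ is satisfiable, and at most $(1-\delta_0)\nu$ otherwise.
\end{lemma}

\begin{proof}
By the PCP theorem in the form of \cite[Section 2.1]{Fei}, $\varphi$ can be transformed in polynomial time into a 3-CNF formula in which every variable occurs five times. The new formula is satisfiable if $\varphi$ is. Otherwise, every assignment violates a fixed fraction of its clauses. Take a triangle of literals for each clause and join contradictory literals. The degree is at most $6$, and the independence number is the largest number of simultaneously satisfiable clauses. Take as many disjoint copies as fit into $\nu$ triangles, and pad with isolated triangles. This at most halves the gap.
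\end{proof}

We call the graph \emph{positive} in the first case and \emph{negative} in the second, and we identify it with its adjacency matrix $G$. Put $\lambda=\rho/24$ and
\[
\psi(\zeta)=(1-\delta_0)(\zeta-1)_++3(\zeta-1-\lambda)_+.
\]
This function is nondecreasing, convex and zero at the origin, so it is superadditive on $[0,\infty)$. It is also $4$-Lipschitz, with $\psi(1+\lambda)=(1-\delta_0)\lambda$. Since $|t^2-1|\le2|t-1|+(t-1)^2$, there is a constant $c_1$ with
\begin{equation}\label{eq:psi}
\psi\big((1+\lambda)t^2\big)\le(1-\delta_0/2)\lambda+c_1(t-1)^2\qquad\text{for all }t.
\end{equation}

\begin{lemma}\label{lem:graph}
Let $S$ be a vertex set in a graph of Lemma~\ref{lem:pcp}. If $S$ contains no independent set of size greater than $(1-\delta_0)\nu$, then
\[
\zeta\,\one^\top(\Id+\lambda G_S)^{-1}\one-|S|\le\nu\psi(\zeta)\qquad\text{for all }\zeta\ge0.
\]
\end{lemma}

\begin{proof}
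Let $S$ span $e$ edges. Since $\|\lambda G_S\|_2\le1/2$, we have $(\Id+\lambda G_S)^{-1}\preceq\Id-\lambda G_S+2\lambda^2G_S^2$. Therefore
\[
\one^\top(\Id+\lambda G_S)^{-1}\one\le|S|-2\lambda e+24\lambda^2e\le|S|-\lambda e.
\]
This settles $\zeta\le1$. For $\zeta>1$, the left side of the claim is at most
\[
(\zeta-1)|S|-\lambda e\le\min\{\zeta-1,\lambda\}(|S|-e)+(\zeta-1-\lambda)_+|S|.
\]
Here $|S|\le3\nu$. Deleting one end of every edge shows that $|S|-e\le(1-\delta_0)\nu$.
\end{proof}

The last lemma solves the scalar problem to which the market will reduce. Define
\[
b_t=\frac{\theta^t-\theta^{2R+2-t}}{1-\theta^{2R+2}},\qquad c=\rho b_1,\qquad g=\frac{1-c/2}{\sqrt{1-c}}.
\]
Then $(1-\theta^2)\theta^t\le b_t\le\theta^t$ for $1\le t\le R$, and $1\le g\le(1-\rho)^{-1/2}$. For $\pi\in[0,1]$ and real $u,a_1,\dots,a_R$, put $a_0=\sqrt{1-\pi}\,u$ and
\[
\Psi(\pi,u,a)=2g\sqrt\pi\,u-u^2-\pi+2\rho\sum_{t=0}^{R-1}a_ta_{t+1}-2\sum_{t=1}^Ra_t^2.
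\]

\begin{lemma}\label{lem:chain}
The function $\Psi$ attains its maximum $\Psi^*\ge0$ at
\[
\pi^*=\tfrac12,\qquad u^*=\frac1{\sqrt{2(1-c)}},\qquad a_t^*=\frac{b_t}{2\sqrt{1-c}}.
\]
Moreover, $\Psi(\pi,u,a)\le\Psi^*-c_2(a_R-a_R^*)^2$.
\end{lemma}

\begin{proof}
We have $b_0=1$, $b_{R+1}=0$ and $2b_t=\rho(b_{t-1}+b_{t+1})$. For fixed $a_0$, the two sums are therefore maximized at $a_t=b_ta_0$, and by strong concavity they contribute at most
\[
ca_0^2-2(1-\rho)(a_R-b_Ra_0)^2.
\]
With $W=1-c+c\pi\in[1-c,1]$,
\[
2g\sqrt\pi\,u-u^2-\pi+ca_0^2=\Big(\frac{g^2\pi}W-\pi\Big)-W\Big(u-\frac{g\sqrt\pi}W\Big)^2.
\]
The first bracket vanishes at $\pi=0$. Its derivative $(1-c/2)^2/W^2-1$ vanishes at $\pi=1/2$, and its second derivative is at most $-c/2$. This identifies the maximizer and gives
\[
\Psi^*-\Psi\ge\frac c4\Big(\pi-\frac12\Big)^2+(1-c)\Big(u-\frac{g\sqrt\pi}W\Big)^2+2(1-\rho)(a_R-b_Ra_0)^2.
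\]
On the other hand,
\[
|a_R-a_R^*|\le|a_R-b_Ra_0|+\Big|u-\frac{g\sqrt\pi}W\Big|+\Big|\frac{g\sqrt{\pi(1-\pi)}}W-a_0^*\Big|.
\]
The last term is $O_\kappa(|\pi-1/2|)$, because $|\sqrt{\pi(1-\pi)}-1/2|\le|\pi-1/2|$. Finally, $\rho\theta(1-\theta^2)\le c\le\rho$, so the resulting constant $c_2$ does not depend on $R$.
\end{proof}

\subsection{The Layers}

Fix the constants
\[
\vartheta=\min\Big\{\frac{\rho^2}{12},\frac{c_2}{c_1}\Big\},\qquad\Delta=\frac{\delta_0\lambda\vartheta(a_R^*)^2}{16},\qquad\ell=\lceil R/\Delta\rceil.
\]
Note that $\Delta\ge c_3\theta^{2R}$. The integer $m$ is a large constant, chosen in Proposition~\ref{prop:gap}. The growing parameter is a multiple $d$ of $2^m$. Put
\[
s=|I|^R4^d,\qquad n=2\ell s,\qquad\nu=\lfloor\vartheta(a_R^*)^2n\rfloor.
\]
Let $d_1=d_R=0$ and $d_t=d$ for $1<t<R$. Let $L_0=2d$ and $L_t=L_{t-1}+d_t$, so that $L_R=Rd$.

Layers $t$ and $t+1$ communicate through the space
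\[
\cH_t=\RR^{\cT_t\times\FF^{L_t}},\qquad\cT_t=I^{R-t}\qquad(0\le t\le R).
\]
Its standard basis vectors are indexed by a \emph{type} in $\cT_t$ and a \emph{label} of $L_t$ bits. Types in $\cT_{t-1}$ are written $\tau i$, with $\tau\in\cT_t$ and $i\in I$. The space $\cH_R$ has a single type, and its $2^{Rd}$ labels are called \emph{addresses}. We now define linear maps $U_t$ from $\cH_{t-1}$, and $V_t$ from $\cH_t$, into the portfolios on layer $t$.

\medskip\noindent\textbf{Layer $0$.} It has $n$ assets $(\tau,\xi,\iota)\in\cT_0\times\FF^{2d}\times\{1,\dots,2\ell\}$. The vector $V_0e_{\tau,y}$ is supported on the assets with first index $\tau$, where its entries are $(|\cT_0|/n)^{1/2}(-1)^{\iota+\xi\cdot y}$. Thus $V_0$ is an isometry whose range is orthogonal to $\bar e=\one/\sqrt n$.

\medskip\noindent\textbf{Layers $1\le t\le R$.} Let $\cS_t=\FF^{2d}\times I^t$, so that $|\cT_t||\cS_t|=s$. The assets are
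\[
(\tau,\xi,p,\eta)\in\cT_t\times\cS_t\times\FF^{L_t-2d_t}\times\FF^{2m}.
\]
For $i\in\FF^{2m}$ and $w\in\FF^{2d_t}$, let $f_{\tau,p,i,w}$ be supported on the assets with the given $\tau$ and $p$, where its entries are
\[
(q|\cS_t|)^{-1/2}(-1)^{i\cdot\eta+\xi\cdot w}.
\]
Here $\xi\cdot w$ uses the first component of $\xi$, and equals zero if $d_t=0$. These vectors are orthonormal.

Take the matrices $M_i$ of Lemma~\ref{lem:cliff} in dimension $2d_t$; they are empty if $d_t=0$. For $i\in I$, factor $M_i=E_iF_i$ with $E_i:\FF^{d_t}\to\FF^{2d_t}$ injective. Write labels in $\cH_{t-1}$ as $(p,y)$, where $y$ is the last $d_t$ bits. Write labels in $\cH_t$ as $(v,p)$, where $v$ is the first $2d_t$ bits. Define
\[
U_te_{\tau i,(p,y)}=f_{\tau,p,i,E_iy},\qquad V_te_{\tau,(v,p)}=|O|^{-1/2}\sum_{i\in O}f_{\tau,p,i,M_iv}.
\]
The maps $E_i$ for $i\in I$ and $M_i$ for $i\in O$ are injective. Hence $U_t$ and $V_t$ are isometries, and their ranges are orthogonal.

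\medskip\noindent\textbf{Layer $R+1$.} Each address $\alpha$ receives a positive or negative graph $G_\alpha$ on $3\nu$ vertices. The vertices of these graphs are the assets. The vector $U_{R+1}e_\alpha$ is supported on $G_\alpha$, where all its entries equal
\[
\mu=\frac1{\rho a_R^*}\sqrt{\frac{1+\lambda}n}.
\]
Then $\|U_{R+1}\|_2^2=3\nu\mu^2\le6\vartheta/\rho^2\le1/2$.

\subsection{The Market}

Write $x_t$ for the part of a portfolio in layer $t$, and $x_\alpha$ for its part in $G_\alpha$. Define a symmetric matrix $A$ by
\[
x^\top Ax=2\sum_{t=0}^R\big\langle V_t^\top x_t,\,U_{t+1}^\top x_{t+1}\big\rangle-\frac1{24}\sum_\alpha x_\alpha^\top G_\alpha x_\alpha.
\]
Let $D=\Id-\rho A$. Let $\rr$ equal $g\bar e$ on layer $0$ and zero elsewhere. We will perturb these data slightly to meet Assumption~\ref{ass}.

The matrix $A$ has zero diagonal. The inequality $2|\langle z,z'\rangle|\le\|z\|_2^2+\|z'\|_2^2$, the orthogonality of the ranges and the bound $\|G_\alpha\|_2\le6$ give $\|A\|_2\le1$. Thus $D$ is a correlation matrix with condition number at most $(1+\rho)/(1-\rho)=\kappa$. Also $H\le g/\sqrt{1-\rho}\le1/(1-\rho)$.

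Every address can be reached by a sparse portfolio.

\begin{lemma}\label{lem:code}
For each address $\alpha$ there are unit vectors $z_t^\alpha\in\cH_t$, $0\le t\le R$, such that the unit vectors
\[
x_0^\alpha=\frac{\bar e+V_0z_0^\alpha}{\sqrt2},\qquad x_t^\alpha=\sqrt{\frac{|I|}q}\,U_tz_{t-1}^\alpha+\sqrt{\frac{|O|}q}\,V_tz_t^\alpha\quad(1\le t\le R)
\]
have exactly $n/2$ and $s$ nonzero entries, respectively.
\end{lemma}

\begin{proof}
Assign the label $\alpha$ to the single type in $\cT_R$. If $\tau\in\cT_t$ has been assigned $(v_\tau,p_\tau)$, assign $(p_\tau,F_iv_\tau)$ to $\tau i$. Let $z_t^\alpha$ have the entry $|\cT_t|^{-1/2}$ at each type with its assigned label, and zeros elsewhere. Then $V_0z_0^\alpha$ has entries $\pm n^{-1/2}$, half of each sign. For $t\ge1$,
\[
x_t^\alpha=(q|\cT_t|)^{-1/2}\sum_{\tau\in\cT_t}\ \sum_{i\in\FF^{2m}}f_{\tau,p_\tau,i,M_iv_\tau}.
\]
For fixed $(\tau,\xi)$, the map $i\mapsto\xi\cdot M_iv_\tau$ is linear. The inner sum is therefore nonzero for exactly one pair $(p,\eta)$.
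\end{proof}

\section{Analysis of the Hard Markets}\label{sec:lower}

\subsection{Support-Restricted Portfolios}

We first show that on every support of size $O(n)$, a nearly optimal portfolio can be chosen evenly spread. Partition each middle layer into $s$ \emph{cells} according to $(\tau,\xi)$. The cells of layer $0$ are its $n$ single assets. For $t\le R$ and $e\in\{1,2\}$, put
\[
\|x_t\|_{(e)}=(\text{number of cells in layer }t)^{1/2}\,\max_{\text{cells }C}\|(x_t)_C\|_e.
\]
On layer $R+1$, let both norms be Euclidean. Then $\|x_t\|_2\le\|x_t\|_{(2)}\le\|x_t\|_{(1)}$. For a whole portfolio, let $\|x\|_{(e)}=\max_t\|x_t\|_{(e)}$. On a middle layer we use the orthogonal transform
\[
\hat x_t(\tau,\xi,p,i)=q^{-1/2}\sum_\eta(-1)^{i\cdot\eta}x_t(\tau,\xi,p,\eta).
\]

\begin{lemma}\label{lem:norm}
For every $x$, $\|Ax\|_{(2)}\le2\|x\|_{(1)}$.
\end{lemma}

\begin{proof}
Call the bit positions of $y$ \emph{active} for $U_t$, and those of $v$ active for $V_t$, where $1\le t\le R$. All positions are active for $V_0$. For $0\le t<R$, the active positions of $V_t$ and $U_{t+1}$ are disjoint. Indeed, $d_1=0$, and $2d_t+d_{t+1}\le L_t$ for $1\le t<R$.

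Let $z\in\cH_t$ and let $J$ be a set of positions. Write $z_{\tau,j}$ for the subvector with type $\tau$ and bit pattern $j$ on $J$, indexed by the remaining bits. Put
\[
[z]_J=|\cT_t|^{1/2}\max_\tau\ \max_{\chi(j)=\pm1}\Big\|\sum_j\chi(j)z_{\tau,j}\Big\|_2.
\]
We claim that each $X\in\{V_0,U_1,V_1,\dots,U_R,V_R\}$ satisfies
\begin{align}
\|Xz\|_{(2)}&\le[z]_J&&\text{if $J$ is the set of active positions of $X$},\label{eq:a}\\
[X^\top x_t]_J&\le\|x_t\|_{(1)}&&\text{if $J$ contains no active position of $X$}.\label{eq:b}
\end{align}
For $V_0$, \eqref{eq:a} follows from its entries. In \eqref{eq:b} we then have $J=\emptyset$, and Bessel's inequality applies to each type.

Let $t\ge1$. As vectors indexed by $p$, the transforms of $U_tz$ and $V_tz$ at $(\tau,\xi,i)$ are
\[
|\cS_t|^{-1/2}\sum_y(-1)^{\xi\cdot E_iy}z_{\tau i,y}\quad(i\in I),\qquad(|O||\cS_t|)^{-1/2}\sum_v(-1)^{\xi\cdot M_iv}z_{\tau,v}\quad(i\in O),
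\]
respectively, and they vanish for the other $i$. In either case the squared norms sum over $i$ to at most $[z]_J^2/s$. This proves \eqref{eq:a}.

For \eqref{eq:b}, let $\|x_t\|_{(1)}\le1$. Then $\sum_p|\hat x_t(\tau,\xi,p,i)|\le(qs)^{-1/2}$. The positions in $J$ belong to $p$, so split $p$ into its pattern $j$ on $J$ and the rest $p'$. For all $\tau$, $i$ and $\chi$, Bessel's inequality in $\xi$ gives
\[
\sum_{p',w}\Big(\sum_j\chi(j)\langle x_t,f_{\tau,p,i,w}\rangle\Big)^2\le\sum_{\xi,p'}\Big(\sum_j\chi(j)\hat x_t(\tau,\xi,p,i)\Big)^2\le\frac{|\cS_t|}{qs}=\frac1{q|\cT_t|}.
\]
This proves \eqref{eq:b} for $U_t$, since $|\cT_{t-1}|\le q|\cT_t|$. For $V_t$, the triangle inequality over $i\in O$ gives the bound $|O|^{1/2}(q|\cT_t|)^{-1/2}\le|\cT_t|^{-1/2}$, as required.

By \eqref{eq:a}, \eqref{eq:b} and disjointness, the blocks $U_{t+1}V_t^\top$ and $V_tU_{t+1}^\top$ of $A$ have norm at most $1$ from $\|\cdot\|_{(1)}$ to $\|\cdot\|_{(2)}$ when $t<R$. The same holds for $t=R$. There $\|U_{R+1}\|_2\le1$, and \eqref{eq:a} reads $\|V_Rz\|_{(2)}\le\|z\|_2$ because $d_R=0$ and there is one type. The graph block has norm at most $1/4$. Each layer of $Ax$ receives contributions from at most two blocks.
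\end{proof}

The point of the next lemma is that its bound depends on neither $m$ nor $d$.

\begin{lemma}\label{lem:flat}
There is a constant $B$, depending only on $\kappa$ and $R$, such that every $\omega$ with $|\omega|\le H^2n$ supports a vector $x$ with $\|x\|_{(1)}\le B$ and $\cE(x)\ge H_\omega^2-\Delta/2$.
\end{lemma}

\begin{proof}
Let $x^\omega$ attain the maximum in \eqref{eq:var}. It is the fixed point of the map that computes $\rr+\rho Ax$ and zeroes the entries outside $\omega$. This map is a Euclidean contraction with factor $\rho$, and $\|x^\omega\|_2\le g/(1-\rho)$. We iterate it from zero, with a trimming step after each iteration.

Suppose that the current iterate has $\|\cdot\|_{(1)}$-norm at most $B_j$. By Lemma~\ref{lem:norm}, its image has $\|\cdot\|_{(2)}$-norm at most $g+2B_j$. Set the image to zero on all cells of the middle layers that contain more than $K_j\ge1$ elements of $\omega$. There are at most $2\ell H^2s/K_j$ such cells, so the Euclidean change is at most
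\[
(g+2B_j)\,H\sqrt{2\ell/K_j}.
\]
Choose $K_j$ so that this is at most $(1-\rho)\sqrt\Delta/4$, using $H\le1/(1-\rho)$. By the Cauchy--Schwarz inequality, the new iterate has $\|\cdot\|_{(1)}$-norm at most $B_{j+1}=\sqrt{K_j}\,(g+2B_j)$.

After $j$ steps, the distance to $x^\omega$ is at most $\rho^jg/(1-\rho)+\sqrt\Delta/4$. This is at most $\sqrt\Delta/2$ for some $j$ depending only on $\kappa$ and $R$. For that iterate, $H_\omega^2-\cE(x)=\|x-x^\omega\|_D^2\le\Delta/2$.
\end{proof}

Such vectors obey the uncertainty principle announced earlier.

\begin{lemma}\label{lem:half}
If $1\le t\le R$ and $\|x_t\|_{(1)}\le B$, then $\|U_t^\top x_t\|_2^2$ and $\|V_t^\top x_t\|_2^2$ are both at most $\frac12\|x_t\|_2^2+B^2/\sqrt q$.
\end{lemma}

\begin{proof}
The two quantities are at most the squared norms of $\hat x_t$ on $i\in I$ and on $i\in O$, respectively. These squared norms sum to $\|x_t\|_2^2$. Their difference is
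\[
\sum_{\tau,\xi,p}\frac1q\sum_{\eta,\eta'}x_t(\tau,\xi,p,\eta)\,x_t(\tau,\xi,p,\eta')\sum_i(-1)^{Q(i)+i\cdot(\eta+\eta')}.
\]
By Lemma~\ref{lem:cliff}(i), its absolute value is at most $q^{-1/2}\sum_C\|(x_t)_C\|_1^2\le B^2/\sqrt q$.
\end{proof}

\subsection{The Gap in Sharpe Ratio}

Call a set of assets \emph{deficient} if it contains at most $\nu/2$ vertices of every positive graph. Put
\[
k_0=\frac n2+Rs+\nu,\qquad\Gamma=\Psi^*+\frac{\lambda\nu}n,\qquad h=\sqrt{\Gamma-\Delta+\frac{k_0}n}.
\]
These numbers do not depend on the graphs. For large $d$ we have $\nu/n\ge\vartheta(a_R^*)^2/2$. Hence
\begin{equation}\label{eq:delta}
\frac{\delta_0\lambda\nu}{2n}\ge4\Delta,\qquad\Gamma>3\Delta,\qquad h^2\ge\frac{k_0}n\ge\frac12.
\end{equation}

\begin{proposition}\label{prop:gap}
There is an $m$, depending only on $\kappa$ and $R$, such that the following hold for all large multiples $d$ of $2^m$.

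\textup{(i)} If some graph is positive, there is a support $\omega^*$ with $|\omega^*|=k_0$ and $H_{\omega^*}\ge h$.

\textup{(ii)} Every deficient $\omega$ satisfies $H_\omega^2-h^2\le(|\omega|-k_0)/n-2\Delta$.
\end{proposition}

\begin{proof}
With $z=V_R^\top x_R$, the definitions give
\begin{align}
\cE(x)={}&2g\,\bar e^\top x_0-\sum_{t=0}^R\|x_t\|_2^2+2\rho\sum_{t=0}^{R-1}\big\langle V_t^\top x_t,U_{t+1}^\top x_{t+1}\big\rangle\notag\\
&+\sum_\alpha\Big(2\rho\mu z_\alpha\one^\top x_\alpha-x_\alpha^\top(\Id+\lambda G_\alpha)x_\alpha\Big).\label{eq:E}
\end{align}
Implied constants in this proof depend only on $\kappa$ and $R$.

(i) Let $S$ be an independent set of size $\nu$ in $G_\alpha$. Using Lemma~\ref{lem:code}, take $x_0=u^*x_0^\alpha$ and $x_t=\sqrt2\,a_t^*x_t^\alpha$ for $1\le t\le R$. In the last layer, put weight $\rho\mu a_R^*$ on $S$ and zero elsewhere. This portfolio has $k_0$ assets. We have $V_0^\top x_0=a_0^*z_0^\alpha$. Up to factors $1+O(q^{-1/2})$, we also have $U_t^\top x_t=a_t^*z_{t-1}^\alpha$ and $V_t^\top x_t=a_t^*z_t^\alpha$. Thus
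\[
\cE(x)=\Psi^*+\frac12+\frac{(1+\lambda)\nu}n+O(q^{-1/2})=h^2+\Delta-\frac{Rs}n+O(q^{-1/2}).
\]
Since $Rs/n=R/(2\ell)\le\Delta/2$, this is at least $h^2$ for large $m$.

(ii) The claim is that $H_\omega^2-|\omega|/n\le\Gamma-3\Delta$. By \eqref{eq:delta}, we may assume that $|\omega|\le H^2n$. Take $x$ from Lemma~\ref{lem:flat}. It suffices to show that $\cE(x)-\|x\|_0/n\le\Gamma-\frac72\Delta$.

Put $u=\|x_0\|_2$ and $\pi=(\bar e^\top x_0)^2/u^2$, with $\pi=0$ if $u=0$. The Cauchy--Schwarz inequality gives $\pi\le\|x_0\|_0/n$. Since $\bar e$ is orthogonal to the range of $V_0$, we have $\|V_0^\top x_0\|_2\le\sqrt{1-\pi}\,u=a_0$. For $1\le t\le R$, put $a_t=\|x_t\|_2/\sqrt2$. By Lemma~\ref{lem:half}, both $\|U_t^\top x_t\|_2$ and $\|V_t^\top x_t\|_2$ are at most $a_t+Bq^{-1/4}$. All $a_t$ are at most $B$. The first line of \eqref{eq:E}, minus $\|x_0\|_0/n$, is therefore at most
\begin{equation}\label{eq:one}
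\Psi(\pi,u,a)+O(q^{-1/4})\le\Psi^*-c_2(a_R-a_R^*)^2+O(q^{-1/4}).
\end{equation}

Since $\omega$ is deficient and $\delta_0\le1/2$, Lemma~\ref{lem:graph} applies to the support of every $x_\alpha$. Put $\zeta_\alpha=n\rho^2\mu^2z_\alpha^2=(1+\lambda)(z_\alpha/a_R^*)^2$. Maximizing over vectors with that support shows that the term of \eqref{eq:E} indexed by $\alpha$, minus $\|x_\alpha\|_0/n$, is at most $(\nu/n)\psi(\zeta_\alpha)$. Moreover, $\|z\|_2^2\le a_R^2+B^2/\sqrt q$. By superadditivity, the Lipschitz bound on $\psi$ and \eqref{eq:psi}, these terms sum to at most
\begin{equation}\label{eq:two}
\frac\nu n\,\psi\Big((1+\lambda)\frac{\|z\|_2^2}{(a_R^*)^2}\Big)\le\Big(1-\frac{\delta_0}2\Big)\frac{\lambda\nu}n+\vartheta c_1(a_R-a_R^*)^2+O(q^{-1/2}).
\end{equation}

Add \eqref{eq:one} and \eqref{eq:two}, and use $\vartheta c_1\le c_2$ and \eqref{eq:delta}. This gives
\[
\cE(x)-\|x\|_0/n\le\Gamma-4\Delta+O(q^{-1/4}).
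\]
Because $B$ does not depend on $m$, a large $m$ makes the error at most $\Delta/2$.
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
For every rational $\kappa>1$ there is a constant $c_\kappa>0$ with the following property. Let $R\ge2$ be an integer, let $0<\varepsilon\le c_\kappa\theta^{2R}$, and consider either \eqref{P1} or \eqref{P2}. Unless $\mathrm P=\mathrm{NP}$, no elimination rule always returns an $\varepsilon$-accurate set of $o(k^{R/2+1})$ assets.

This remains true on markets with $N=\Theta(k^{R/2+1})$. It also remains true if accuracy is replaced by the requirement that the optimal value on $P$ be at most $\OPT+\varepsilon|\OPT|$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the instances.} Take the market of Section~\ref{sec:market}, with $m$ as in Proposition~\ref{prop:gap}. Multiply $A$ by $1-1/n$ and round its off-diagonal entries symmetrically to rationals within $1/(nN)$. The norm stays at most $1$, so $D$ is still a correlation matrix with condition number at most $\kappa$. Replace $\rr$ by a rational vector within Euclidean distance $1/n$ that has no zero entry. Let $\gamma=\frac12\min_i|\rr_i|$, which is at most $1/n$.

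Each $H_\omega$ changes by $O_\kappa(1/n)$. Decrease $h$ by a suitable amount $O_\kappa(1/n)$ to a rational number. If $d$ is large and some graph is positive, Proposition~\ref{prop:gap} now gives
\begin{equation}\label{eq:final}
H_{\omega^*}-\gamma\ge h,\qquad H_\omega^2-h^2\le\frac{|\omega|-k_0}n-\Delta\quad\text{for deficient }\omega.
\end{equation}
Set $\beta=1/n$, $\bar\rr=h^2$ and $T=2h$. Assumption~\ref{ass} holds for large $d$, because $\max_iH_{\{i\}}\ge n^{-1/2}-1/n$. The instance can be written down in time polynomial in $2^d$.

\textbf{Step 2: deficient sets are inaccurate.} Suppose that some graph is positive. Then $\OPT\le\Phi(h)+k_0/n$. For both problems,
\[
\Phi(t)\ge\Phi(h)+h^2-t_+^2\qquad\text{for all }t,
\]
since $h^4/t^2+t^2\ge2h^2$ and $t^2-2ht\ge-h^2$. By \eqref{eq:final}, every deficient $\omega$ and every $\varepsilon'\in[0,1]$ satisfy
\begin{equation}\label{eq:loss}
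\Phi(H_\omega+\varepsilon'H-\gamma)+\beta|\omega|\ge\Phi(h)+h^2-H_\omega^2-3\varepsilon'H^2+\frac{|\omega|}n\ge\OPT+\Delta-3\varepsilon'H^2.
\end{equation}
The numbers $H$, $h$ and $k_0/n$ are $O_\kappa(1)$ by \eqref{eq:delta} and \eqref{eq:final}, and hence so is $|\OPT|$. Since $\Delta\ge c_3\theta^{2R}$, we can choose $c_\kappa\le1$ so that $3\varepsilon H^2<\Delta$ and $\varepsilon|\OPT|<\Delta$. Subsets of a deficient set are deficient. Taking $\varepsilon'=\varepsilon$ and $\varepsilon'=0$ in \eqref{eq:loss} shows that a deficient $P$ meets neither requirement of the theorem.

A global minimizer $x$ satisfies $\beta\|x\|_0\le\OPT$ in \eqref{P1} and $\beta\|x\|_0\le TH$ in \eqref{P2}. We may thus take $k$ to be a fixed multiple of $n$. For fixed $\kappa$ and $R$,
\[
k=\Theta(4^d),\qquad\nu=\Theta(k),\qquad N=\Theta(\nu2^{Rd})=\Theta(k^{R/2+1}).
\]

\textbf{Step 3: deciding satisfiability.} Suppose that a rule as in the theorem exists. Given a CNF formula $\varphi$, choose a large admissible $d$ with $\nu\ge p_0(|\varphi|)$ and $2^d$ polynomial in $|\varphi|$. We process the variables one at a time, maintaining at most $2^{Rd-1}$ partial assignments. If $\varphi$ is satisfiable, one of them will extend to a satisfying assignment. We start with the empty assignment.

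In each round, extend every current assignment by both values of the next variable. Distribute the extensions over the $2^{Rd}$ addresses, repeating some if necessary. At each address, place the graph that Lemma~\ref{lem:pcp} gives for the restricted formula. Run the rule on the resulting instance, and keep the assignments whose graphs have more than $\nu/2$ vertices in $P$.

If $\varphi$ is satisfiable, some graph is positive. By Step 2, $P$ is not deficient, so an extendable assignment is kept. The number kept is at most $2|P|/\nu=o(2^{Rd})$, which is at most $2^{Rd-1}$ for large $d$. We reject if the rule exceeds its time bound, or if no assignment or too many assignments remain. After the last round, we accept exactly when a remaining assignment satisfies $\varphi$. This decides satisfiability in polynomial time.
\end{proof}

Let $E(\kappa,\varepsilon)$ be the infimum of all $a$ such that some elimination rule always returns an $\varepsilon$-accurate set of $O(k^a)$ assets.

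\begin{corollary}\label{cor:exp}
Suppose that $\mathrm P\ne\mathrm{NP}$. For either problem, every rational $\kappa>1$ and every rational $\varepsilon\in(0,1)$,
\[
\frac{\log(1/\varepsilon)}{4\log(1/\theta)}-O_\kappa(1)\ \le\ E(\kappa,\varepsilon)\ \le\ \frac{\log(1/\varepsilon)}{2\log(1/\theta)}+O_\kappa(1).
\]
Here $1/\log(1/\theta)\sim\sqrt\kappa/2$ as $\kappa\to\infty$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:upper} with the least $R$ such that $8\theta^{2R}\le\varepsilon$. Apply Theorem~\ref{thm:lower} with the largest $R$ such that $\varepsilon\le c_\kappa\theta^{2R}$. If the latter is below $2$, the lower bound is trivial.
\end{proof}

\begin{remark}
In the hard markets, optimal portfolios hold only $O(N^{2/(R+2)})$ assets. Nevertheless, unless $\mathrm P=\mathrm{NP}$, no rule with the stated fixed accuracy has a drop rate tending to one on them. The radius $\gamma$ in these markets is small, but it has to be: Assumption~\ref{ass} implies $N\gamma^2<\sum_iH_{\{i\}}^2\le\kappa H^2$.
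\end{remark}

\begin{remark}
Both theorems also hold for maximizing $H_\omega$ subject to $|\omega|\le k$, which is best subset selection in least squares, with additive error $\varepsilon H$. Theorem~\ref{thm:upper} applies directly. For the lower bound, take $k=k_0$ and note that \eqref{eq:final} gives $H_\omega^2\le H_{\omega^*}^2-\Delta$ for every deficient $\omega$ with $|\omega|\le k$.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have bounded how far the elimination step of \cite{AYSP} can be improved in the worst case. For a fixed condition number and a fixed tolerance, a number of candidates polynomial in the sparsity level suffices. Unless $\mathrm P=\mathrm{NP}$, the degree of that polynomial must grow, as the tolerance shrinks, in proportion to the number of Chebyshev iterations needed for the same accuracy. The rule of Section~\ref{sec:upper} attains this degree asymptotically within a factor of two.

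That factor remains open. The constants in the construction are large, and the markets are artificial, so the lower bound does not predict behaviour on any particular data set. It does show that substantially better guarantees require assumptions beyond sparsity and conditioning.

\end{document}
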